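# The Cost of Reducing Conditional Independence Testing to Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to test conditional independence (CI) is to permute a sample so that it imitates the factorized distribution, and then call a two-sample test. We determine how many calls any such reduction requires. Suppose that the conditional laws of $X$ and of $Y$ are $s$-smooth in a $d$-dimensional conditioning variable. We ask the reduction to retain the level and power of an arbitrary two-sample test, up to a small fixed error, while losing only a constant factor in the sample size $n$. We prove that (1) one call on one randomized permutation suffices if $d\le\min(2s,4)$, (2) $\exp(\Theta(n^{1-\min(2s,4)/d}))$ calls are necessary and sufficient if $\min(2s,4)<d\le4s$, and (3) no number of calls suffices if $d>4s$. Thus, from dimension five on, enough smoothness makes the reduction possible, but no amount makes it efficient. The lower bound is unconditional and covers every algorithm, including those that train generative models.

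## 1 INTRODUCTION

Every distribution $P$ of variables $(X,Y,Z)$ has a *factorized distribution* $Q=P_{x|z}P_{y|z}P_z$, and $X\perp\!\!\!\perp Y\mid Z$ holds exactly when $P=Q$. Deciding this equality is a basic step in causal discovery. If samples from $Q$ were available, any two-sample test would do, such as the kernel test of Gretton et al. (2012).

Doran et al. (2014) proposed to manufacture the missing sample. Their test, the KCIPT, learns a permutation that nearly preserves $Z$, applies it to $Y$, and compares the result with unpermuted data. They argue that this turns CI testing into an easier problem, that one well-chosen permutation can replace many, and that calibration survives as the dimension of $Z$ grows. Sen et al. (2017) follow the same plan with nearest neighbors and classifiers. The plan is attractive because it is modular: the two-sample test can be replaced at will, and $X$ and $Y$ can be arbitrary objects.

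Some assumption is needed, since no test valid for all continuous null distributions has nontrivial power (Shah and Peters, 2020). The assumption behind permuting nearby points is smoothness in $Z$. Under that assumption, can CI testing be reduced to two-sample testing, and how many permutations does it take?

We answer both questions. Table 1 gives the answer when the two-sample test is run on samples whose size is a small constant fraction of $n$.

| Dimension of $Z$ | Calls to the two-sample test |
|---|---|
| $d\le\min(2s,4)$ | one |
| $\min(2s,4)<d\le 4s$ | $\exp\big(\Theta(n^{1-\min(2s,4)/d})\big)$ |
| $d>4s$ | no reduction exists |

*Table 1: The cost of the reduction at smoothness $s$.*

The middle row is the main result. Its lower bound rests on the fact that a simulated sample mixes the available observations with nonnegative weights, and such weights cannot cancel second-order errors. Its upper bound comes from a new procedure. We run the test under a one-parameter family of random permutations and extrapolate the rejection rate to a parameter at which some of the probabilities would be negative.

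## 2 DESCRIPTION OF THE REDUCTION

Let $Z\in[0,1]^d$, and let $X$ and $Y$ take values in standard Borel spaces. The upper bounds hold for all such spaces. For the lower bounds we take both to be $[0,1]$, which covers all uncountable ones. With $k=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the largest of the suprema of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$.

Fix $s>0$ and $L\ge3$, and put $p=2+d/\min(s,1)$. The class $\mathcal P$ consists of the distributions with the following two properties.

- $Z$ has a density between $1/L$ and $L$.
- For each $z$, the laws $P_{x|z'}$ have densities $\ell_z(z',\cdot)$ with respect to $P_{x|z}$, with $\ell_z(z,\cdot)=1$, such that
$$\|\ell_z(\cdot,x)\|_{C^s}\le e_z(x),\qquad \int e_z^p\,dP_{x|z}\le L^p$$
for some envelope $e_z$. The same holds for $Y$.

Nothing is assumed about regularity in $x$ or $y$, or about how $X$ and $Y$ are coupled. For large enough $L$, the second property holds for post-nonlinear models, in which a variable is an invertible function of $F(Z)+E$ with $F\in C^s$ and Gaussian noise $E$.

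A *two-sample test* is a measurable function $\psi(\Omega,\Omega')\in\{0,1\}$ of two samples of size $m$. It has level $\alpha$ if it rejects with probability at most $\alpha$ whenever all $2m$ points are i.i.d. Its *ideal rejection rate* is
$$\pi(P,\psi)=(P^m\otimes Q^m)\{\psi=1\}.$$

**Definition 1.** *A reduction with $q$ calls is a randomized algorithm that receives $n$ i.i.d. observations from $P$, evaluates $\psi$ on at most $q$ inputs, and accepts or rejects. The inputs may be chosen adaptively and may contain arbitrary points. All other computation is free.*

*The reduction is **$\delta$-accurate** if its rejection probability is within $\delta$ of $\pi(P,\psi)$ for every $P\in\mathcal P$ and every $\psi$.*

*It is **adequate** if, for every $P\in\mathcal P$ and every $\psi$ of level $0.01$, it rejects with probability at most $1/3$ when $P=Q$, and at least $2/3$ when $\pi(P,\psi)\ge0.99$.*

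A $\delta$-accurate reduction with $\delta\le1/4$ is adequate. We prove the upper bounds for the stronger notion and the lower bounds for the weaker one.

**Theorem 1.** *Let $1\le m\le n$ and $0<\delta\le1/4$, and set*
$$\sigma=\min(s,2),\qquad \tau=m\,n^{-2\sigma/d}.$$
*There are constants $c,C>0$, depending only on $s,d,L,\delta$, such that the following hold.*

*(a) If $m\le c\min(n,n^{2\sigma/d})$, there is a $\delta$-accurate reduction with one call.*

*(b) If $m\le c\min(n,n^{4s/d})$, there is a $\delta$-accurate reduction with at most $e^{C\tau}$ calls.*

*(c) If $\tau\ge C$, every adequate reduction needs at least $e^{c\tau}$ calls.*

*(d) If $m\ge Cn^{8s/(4s+d)}$, there is no adequate reduction.*

Table 1 is the case $m=\lfloor\varepsilon n\rfloor$, for a small fixed $\varepsilon$ and large $n$. Parts (b) and (c) also show that, when $d>2\sigma$, the largest $m$ attainable with polynomially many calls has order $n^{2\sigma/d}\log n$.

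We start by constructing the single permutation of part (a). Next we show that a signed average over permutations estimates $\pi(P,\psi)$, and that extrapolation computes this average with few calls. Parts (c) and (d) are proved in Section 4. The constants $c,C$ may change from line to line.

### 2.1 LEARNING THE PERMUTATION

We want each point to be surrounded by the points that may replace it. To remove the boundary of the cube, write $z(\theta)=(\sin^2\pi\theta_1,\dots,\sin^2\pi\theta_d)$ for $\theta$ in the torus $(\mathbb R/\mathbb Z)^d$. Give each observation an angle $\theta$, chosen uniformly among the preimages of its $Z$. The angles have a density $g(\theta)\asymp\prod_l|\sin2\pi\theta_l|$. Composition with $z(\cdot)$ increases $C^s$ norms by at most a constant factor.

**Lemma 1.** *There are $J,\Lambda\ge1$, depending only on $s,d$, with the following property. Divide $[-\frac12,\frac12]^d$ into $N=J^d$ equal subcubes and choose any point $v_j$ in each. Then there are weights $u_j>0$ and $a_j$, with $|a_j|\le\Lambda u_j$, such that $\sum_ju_jf(v_j)=f(0)$ for affine $f$, and $\sum_ja_jf(v_j)=f(0)$ for polynomials $f$ of degree at most $\lceil s\rceil$.*

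*Proof.* Let $\phi(v)$ list the monomials up to a given degree, and let $\Gamma=N^{-1}\sum_j\phi(v_j)\phi(v_j)^\top$. As $J\to\infty$, $\Gamma$ converges to the positive definite Lebesgue Gram matrix, uniformly in the choice of points. The weights $N^{-1}\phi(0)^\top\Gamma^{-1}\phi(v_j)$ reproduce polynomials of that degree at $0$ and are $O(1/N)$. For degree one the limiting matrix is diagonal, so $N$ times each weight tends uniformly to $1$. Fix a large $J$. □

Reserve $m$ observations as the unpermuted sample $\Omega$. Call the next $M$ observations *anchors* and the rest the *pool*. We always arrange that the pool has at least $n/2$ points.

Donors are assigned in rounds, with radii $r=2^{-l}$ for $l=\lceil\log_2n\rceil,\dots,1$, from smallest to largest. In each round, visit the unserved anchors in order. For an anchor at $\theta$, divide $\theta+[-\frac r2,\frac r2]^d$ into $N$ equal subcubes. If every subcube contains two unused pool points, the anchor is *served*: it takes one *$X$-donor* and one *$Y$-donor* from each, choosing by index. Let $r_k$ be the radius at which anchor $k$ is served, with $r_k=1$ if it never is. The assignment depends only on the angles, and no donor is shared.

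**Lemma 2.** *If $M\le cn$, then $\mathbb E\,r_k^d\le C/n$. Consequently, $\mathbb E\,r_k^\gamma\le Cn^{-\min(1,\gamma/d)}$ for every $\gamma>0$, and some anchor is unserved with probability at most $CM/n$.*

*Proof.* Condition on the angle $\theta$ of anchor $k$, and put $V=r^d\prod_l(|\sin2\pi\theta_l|+r)$. Since $|\sin2\pi t|\asymp\operatorname{dist}(t,\frac12\mathbb Z)$, each subcube has probability at least $cV$, and $\theta+[-r,r]^d$ has probability at most $CV$.

Let $N'$ count the other anchors in $\theta+[-r,r]^d$. Up to and including round $r$, only they can take points from the subcubes of anchor $k$, and each takes at most $2N$. Thus $r_k>r$ implies that some subcube holds at most $1+2NN'$ pool points. The number $N''$ of pool points in a given subcube is binomial and independent of $N'$. Hence
$$\Pr(N''\le1+2NN')\le e\,\mathbb Ee^{-N''}\,\mathbb Ee^{2NN'}\le e^{1-cnV+CMV}.$$
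If $M/n$ is small, this gives $\Pr(r_k>r\mid\theta)\le Ce^{-cnr^dg(\theta)}$. Summing over dyadic radii,
$$\mathbb E[r_k^d\mid\theta]\le\frac1n+C\sum_r r^de^{-cnr^dg(\theta)}\le\frac1n+\frac C{ng(\theta)}.$$
Integrate against $g$. The consequences follow from $r_k\le1$ and the Jensen and Markov inequalities. □

Apply Lemma 1 separately to the rescaled positions of the $X$-donors and of the $Y$-donors. Consider an anchor at $z$ served at radius $r$, and let $\ell_j$ be the density of the law of its $j$th $X$-donor with respect to $P_{x|z}$. Taylor's theorem gives
$$|\ell_j-1|\le Ce_zr^{\min(s,1)},\quad \Big|\sum_ju_j\ell_j-1\Big|\le Ce_zr^\sigma,\quad \Big|\sum_ja_j\ell_j-1\Big|\le Ce_zr^s.\tag{1}$$
The same bounds hold for $Y$.

*Proof of Theorem 1(a).* Take $M=m$, and accept if some anchor is unserved. Otherwise, each anchor keeps its $(X,Z)$ and takes the $Y$ of its $j$th $Y$-donor with probability $u_j$. This partial permutation produces a sample $\Omega'$ independent of $\Omega$. Return $\psi(\Omega,\Omega')$.

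Given the angles, the points of $\Omega'$ are independent. By (1), the $k$th pair has $\chi^2$-divergence at most $Cr_k^{2\sigma}$ from $P_{x|Z_k}\otimes P_{y|Z_k}$. Kullback–Leibler divergence is additive and bounded by $\chi^2$. Pinsker's inequality and Lemma 2 therefore bound the total variation distance between the law of $\Omega'$ and $Q^m$ by
$$Cm/n+C\big(mn^{-\min(1,2\sigma/d)}\big)^{1/2}.$$
This is at most $\delta$ for small $c$. □

### 2.2 SIGNED AVERAGES OVER PERMUTATIONS

Part (a) implies part (b) when $d\le2\sigma$, so assume $d>2\sigma$ for the rest of Section 2. Take $M=Km$ anchors and divide them by index into $m$ *slots* of constant size $K$. Each slot will supply one point of $\Omega'$.

For an anchor $(X_k,Y_k,Z_k)$, let $A_x$ and $U_x$ be the measures that put masses $a_j$ and $u_j$ on the values of its $X$-donors. Define $A_y$ and $U_y$ likewise, and set
$$S_k=\delta_{X_k}\otimes A_y+A_x\otimes\delta_{Y_k}-A_x\otimes A_y,$$
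$$R_k=\tfrac13\big(\delta_{X_k}\otimes U_y+U_x\otimes\delta_{Y_k}+U_x\otimes U_y\big).$$
Both measures have mass one, and each of their atoms pairs an $X$ and a $Y$ from different observations. We can sample from $R_k$, whereas $S_k$ is signed but has smaller bias. Interpolate between them by
$$\mu_i(t)=\frac1K\sum_{k\in\text{slot }i}\big[(1-t)R_k+tS_k\big]\otimes\delta_{Z_k},\qquad G(t)=\int\psi(\Omega,\cdot)\;d\bigotimes_{i=1}^m\mu_i(t).\tag{2}$$
The function $G$ is a polynomial. Each coefficient of $S_k$ is at most $3\Lambda^2$ times that of $R_k$ in absolute value. So for
$$0\le t\le t_0:=1/(1+3\Lambda^2),$$
every $\mu_i(t)$ is a probability measure, and $G(t)$ is the rejection rate under a random partial permutation.

Our target is $G(1)$. Its weights may have total absolute mass exponential in $m$, but the next lemma controls its variance for every $\psi$.

**Lemma 3.** *Let $\mu_1,\dots,\mu_m$ be independent random complex measures of mass one and bounded total variation. Let $Q_1,\dots,Q_m$ be probability measures and $0<\eta\le\frac12$. Suppose that every bounded $f$ with $Q_if=0$ satisfies*
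$$|\mathbb E\mu_if|\le b_i\|f\|,\qquad \operatorname{Var}(\mu_if)\le\eta\|f\|^2,$$
*with norms in $L^2(Q_i)$. For measurable $0\le F\le1$, put $G=(\bigotimes\mu_i)F$, $\bar F=(\bigotimes Q_i)F$ and $B=\sum b_i^2$. Then*
$$\mathbb E|G|^2\le e^{B/\eta}(\bar F^2+2\eta),\qquad|\mathbb EG-\bar F|\le(e^B-1)^{1/2}.$$

*Proof.* Let $T_if=\mu_if$, and let $\Pi_i$ be the projection onto constants in $L^2(Q_i)$. Write $f=f_0+f_1$ with $f_0=\Pi_if$. By Cauchy–Schwarz,
$$\mathbb E|T_if|^2\le(|f_0|+b_i\|f_1\|)^2+\eta\|f_1\|^2\le(1+b_i^2/\eta)(|f_0|^2+2\eta\|f_1\|^2).$$
Thus $T_i$ extends to $L^2(Q_i)$, and $T_i^*T_i\preceq(1+b_i^2/\eta)\big(\Pi_i+2\eta(\mathrm{Id}-\Pi_i)\big)$.

By independence, $G=(\bigotimes T_i)F$. This holds for product functions and extends by the monotone class theorem. Tensor products preserve the order of positive operators. The operator $\bigotimes(\Pi_i+2\eta(\mathrm{Id}-\Pi_i))$ fixes constants and has norm at most $2\eta$ on their orthogonal complement. This proves the first bound.

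The functional $f\mapsto\mathbb E\mu_if$ has a density $1+h_i$ with $Q_ih_i=0$ and $\|h_i\|\le b_i$. The second bound follows from $\|\bigotimes(1+h_i)-1\|^2=\prod(1+\|h_i\|^2)-1$. □

Let $\mathcal F$ be generated by $\Omega$ and all the angles. Define
$$Q_i=\frac1K\sum_{k\in\text{slot }i}P_{x|Z_k}\otimes P_{y|Z_k}\otimes\delta_{Z_k},\qquad\bar\psi=\Big(\bigotimes_iQ_i\Big)\psi(\Omega,\cdot).$$
The $Q_i$ are independent of each other and of $\Omega$, and each has mean $Q$. Therefore $\mathbb E\bar\psi=\pi(P,\psi)$.

**Proposition 1.** *There are constants $K,c,C$ such that the following holds if $m\le c\min(n,n^{4s/d})$. There are an event $\mathcal E\in\mathcal F$, on which all anchors are served, and a random polynomial $\tilde G$, with $\Pr(\mathcal E,\ \tilde G=G)\ge1-\delta/4$. On $\mathcal E$,*
$$\mathbb E\big[|\tilde G(1)-\bar\psi|^2\,\big|\,\mathcal F\big]\le\delta^2/16,\qquad \sup_{t\in\mathbb C,\,|t|\le3}\mathbb E\big[|\tilde G(t)|^2\,\big|\,\mathcal F\big]\le2e^{C\tau}.$$

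*Proof.* Condition on $\mathcal F$, and suppose that all anchors are served. The data used by different anchors are then independent.

*Truncation.* This step is used only in the analysis. For an anchor at $z$ with radius $r$, let $W=\{x:e_z(x)r^{\min(s,1)}>1\}$. Replace any $X$-donor value in $W$ by an independent draw from $P_{x|z}$, and treat the $Y$-donors likewise. Define $\tilde G$ by (2) with the modified values. Below, $S_k$, $R_k$ and $\mu_i$ refer to these values.

By (1), both $P_{x|z}(W)$ and the replacement probability $\epsilon_j=\int_W\ell_j\,dP_{x|z}$ are at most
$$C\int(e_zr^{\min(s,1)})^p\,dP_{x|z}\le Cr^d.$$
So by Lemma 2, the unconditional probability of any replacement is at most $CKm/n$. The modified density is $\tilde\ell_j=\ell_j1_{W^c}+\epsilon_j\le C$. For either set of weights $w\in\{u,a\}$,
$$\sum_jw_j\tilde\ell_j-1=\Big(\sum_jw_j\ell_j-1\Big)1_{W^c}-1_W+\sum_jw_j\epsilon_j.\tag{3}$$
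The squared $L^2(P_{x|z})$ norm of (3) is at most $C(r^{2s}+r^d)$ for $w=a$. It is at most $Cr^{2\sigma}$ for $w=u$, since $d>2\sigma$.

*Bias.* Write $\Delta_x$ and $\Delta_y$ for the errors (3) with $w=a$. With respect to $P_{x|z}\otimes P_{y|z}$, the mean of $S_k$ has density
$$(1+\Delta_y)+(1+\Delta_x)-(1+\Delta_x)(1+\Delta_y)=1-\Delta_x\Delta_y.$$
The mean of $R_k$ has a density within $Cr_k^\sigma$ of $1$ in $L^2$. By Cauchy–Schwarz, the bias condition of Lemma 3 holds for the $\mu_i(t)$, with
$$B(1)\le\frac CK\sum_k(r_k^{4s}+r_k^d),\qquad \sup_{|t|\le3}B(t)\le\frac CK\sum_kr_k^{2\sigma}.\tag{4}$$

*Variance.* For $|t|\le3$, $\mu_i(t)f$ is an average of $K$ independent terms. The $k$th term combines at most $N^2+2N$ values $f(X',Y',Z_k)$ with bounded coefficients. In each value, $X'$ and $Y'$ are independent and have bounded densities with respect to $P_{x|Z_k}$ and $P_{y|Z_k}$. Hence
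$$\operatorname{Var}(\mu_i(t)f)\le(C_0/K)\|f\|^2_{L^2(Q_i)},$$
where $C_0$ depends only on $s,d,L$. Choose $\eta=\delta^2/48$ and $K=\lceil C_0/\eta\rceil$.

*Conclusion.* Lemma 3 gives
$$\mathbb E\big[|\tilde G(1)-\bar\psi|^2\,\big|\,\mathcal F\big]\le e^{B(1)/\eta}(\bar\psi^2+2\eta)-\bar\psi^2+2(e^{B(1)}-1)^{1/2}.$$
This is at most $3\eta=\delta^2/16$ once $B(1)$ is below a constant $b_0(\delta)$. By Lemma 2, the two right-hand sides in (4) have means $O(mn^{-\min(1,4s/d)})$ and $O(\tau)$. Let $\mathcal E$ be the event that all anchors are served and these right-hand sides are at most $b_0$ and $C'\tau$. For large $C'$ and small $c$, Markov's inequality gives the required probability. On $\mathcal E$, Lemma 3 also gives the bound for complex $t$. □

### 2.3 EXTRAPOLATING THE REJECTION RATE

Estimating $G(1)$ by importance sampling could take $e^{Cm}$ calls. Proposition 1 suggests something cheaper. On a disc of radius three, $G$ has size only $e^{O(\tau)}$, so it is well approximated by a polynomial of degree $O(1+\tau)$.

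For an integer $D\ge1$, use the nodes $\zeta_l=t_0l/D$, $0\le l\le D$, and the Lagrange coefficients $\lambda_l=\prod_{k\ne l}(1-\zeta_k)/(\zeta_l-\zeta_k)$.

> **Algorithm 1: Extrapolated Permutation Test**
>
> **Require:** Sample of size $n$, two-sample test $\psi$, slot size $K$, degree $D$, repetitions $\nu$
>
> 1. Set aside $\Omega$ and assign donors to $Km$ anchors. Accept if some anchor is unserved.
> 2. For $l=0,\dots,D$, draw $\nu$ independent samples $\Omega'$ from $\bigotimes_i\mu_i(\zeta_l)$. Let $\hat G_l$ be the average of $\psi(\Omega,\Omega')$.
> 3. Reject with probability $\sum_l\lambda_l\hat G_l$, clipped to $[0,1]$.

*Proof of Theorem 1(b).* Hermite's interpolation formula gives
$$\tilde G(1)-\sum_l\lambda_l\tilde G(\zeta_l)=\frac1{2\pi\mathrm i}\oint_{|t|=3}\frac{\tilde G(t)}{t-1}\prod_{l=0}^D\frac{1-\zeta_l}{t-\zeta_l}\,dt.$$
Each factor in the product has modulus at most $1/2$. On $\mathcal E$, the conditional mean absolute value of the left side is therefore at most $2^{-D}(2e^{C\tau})^{1/2}$. This is at most $\delta/4$ for some $D=O(1+\tau)$.

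The coefficients satisfy
$$\sum_l|\lambda_l|\le\sum_l\frac{(D/t_0)^D}{l!\,(D-l)!}\le(2e/t_0)^D.$$
Given the data, $\hat G_l$ has mean $G(\zeta_l)$ and variance at most $1/(4\nu)$. With $\nu=\lceil4\delta^{-2}(2e/t_0)^{2D}\rceil$, the mean Monte Carlo error in step 3 is at most $\delta/4$.

By Proposition 1, the difference $\tilde G(1)-\bar\psi$ and the exceptional event each contribute at most $\delta/4$. Clipping cannot increase the distance to $\bar\psi\in[0,1]$. So the rejection probability is within $\delta$ of $\mathbb E\bar\psi=\pi(P,\psi)$.

The number of calls is $(D+1)\nu=e^{O(1+\tau)}$. This is $e^{O(\tau)}$ unless $\tau$ is below a small constant, in which case part (a) applies. □

The upper bounds also cover randomized tests: in (2), read $\psi$ as the rejection probability.

## 3 RELATED WORK

The reduction studied here is that of Doran et al. (2014), who give a condition under which their statistic is consistent. Sen et al. (2017) bound the total variation error of one nearest-neighbor resampled point and derive risk bounds for classifiers. Thams et al. (2023) pass resampled data to a black-box test when the target is a known or estimable reweighting of the observed law. Asking for a whole sample that is close in total variation is in the spirit of sample amplification (Axelrod et al., 2020).

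Conditional randomization and permutation tests admit arbitrary statistics when a conditional law is known (Candès et al., 2018; Berrett et al., 2020). When it is estimated, Berrett et al. bound the excess type I error by the total variation error of the whole resampled vector. Theorem 1(b) applies in a range where, by part (c), no algorithm can sample accurately from $Q^m$.

Local permutation tests need no model. Kim et al. (2022) and Chen, Hore, and Barber (2026) bound their type I error for all statistics that are symmetric within bins of $Z$, and study the power of particular choices. Our requirement is different: to reproduce both the level and the power of any given two-sample test.

Impossibility results (Shah and Peters, 2020; Sutherland, 2026) and minimax bounds (Neykov, Balakrishnan, and Wasserman, 2021) limit what the data can reveal. Theorem 1(c) applies where the data suffice and only the number of calls is at issue. We know of no earlier counterpart to the matching bounds (b) and (c).

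Several ingredients are borrowed. The threshold $s=d/4$ is known for root-$n$ estimation of the expected conditional covariance (Robins et al., 2009), and part (d) adapts that construction. The measure $S_k$ is the usual doubly robust correction, with separate data for the two regressions as in Newey and Robins (2018) and McClean et al. (2024). Lemma 3 uses the decomposition of Hoeffding (1948). The second-order limit of positive approximation operators goes back to Korovkin (1960). Extrapolating to a setting that cannot be realized appears in SIMEX (Cook and Stefanski, 1994) and in quantum error mitigation (Temme, Bravyi, and Gambetta, 2017).

## 4 LOWER BOUNDS

For part (c), we construct a valid two-sample test that recognizes genuine samples from $Q$, but rejects on a sample made from the data only with probability $e^{-c\tau}$. A forger has three options. It can keep observed pairs intact, borrow values from far away or invent them, or use only unusually close neighbors. The test checks for each. Throughout, $n\ge m\ge\tau$ and $\tau$ is large.

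**The Distribution.** Put $h=1/\lceil(10^6n)^{1/d}\rceil$ and $\rho=10^{-6}/d$. Divide the cube into cells of side $h$. Give the cells independent weights, uniform on $\{1,3\}$, and call those of weight $3$ *heavy*. Let $w(z)$ be the weight at $z$. The density of $Z$ is $w/\int w\in[\frac13,3]$.

Set $H=h$ if $s<2$ and $H=1$ otherwise. Let $\kappa=c_0H^s$ for a small constant $c_0$. We use random Fourier features (Rahimi and Recht, 2007). Draw $\omega$ uniformly from a finite grid in $[-1,1]^d$, and let $f(z)$ be $\cos(\omega\cdot z/H)$ or $\sin(\omega\cdot z/H)$ with equal probability. Then
$$\mathbb Ef(z)f(z')=\tfrac12\,\mathbb E\cos\big(\omega\cdot(z-z')/H\big)\le\tfrac12,$$
with equality at $z=z'$. As the grid is refined, the last expectation converges uniformly to $\prod_l\operatorname{sinc}((z_l-z'_l)/H)$, where $|\operatorname{sinc}t|=|\sin t|/|t|\le1-c\min(1,t^2)$. We can therefore fix a grid for which
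$$\kappa\,\mathbb Ef(z)f(z')\le\kappa/2-\gamma\quad\text{whenever }|z-z'|_\infty\ge\rho h,\tag{5}$$
where $\gamma=c\kappa(h/H)^2\le\kappa/2$. Note that $\gamma\asymp h^\sigma$, so $m\gamma^2\asymp\tau$.

An *attribute* is a triple $(f,\alpha,\beta)$, with $f$ in this finite indexed family and $\alpha,\beta\in\{\pm1\}$. Let $\mathcal A$ be the set of attributes. Given $Z=z$, draw one attribute for $X$ and one for $Y$. In each, $f$ is uniform and $\mathbb E[\alpha\mid f]=\kappa f(z)$, and the two pairs $(f,\alpha)$ are independent. The attributes share a single independent fair sign $\beta$.

The attributes are hidden as follows. Divide $[0,1]$ into $I$ equal intervals, called *labels*, where $I$ will be taken sufficiently large. Two independent *tables*, one for $X$ and one for $Y$, assign i.i.d. uniform attributes to the labels. Draw each of $X$ and $Y$ uniformly from the union of the intervals that carry its attribute.

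Call the weights and tables *good* if at most $51\%$ of the cells are heavy and every attribute has at least $I/(2|\mathcal A|)$ labels in each table. This has probability at least $0.99$. Good weights and tables define a distribution $P$ with
$$\ell_z(z',x)=\frac{1+\kappa\alpha_xf_x(z')}{1+\kappa\alpha_xf_x(z)},$$
where $(f_x,\alpha_x,\beta_x)$ is the table entry of $x$, and similarly for $y$. The $C^s$ norm is at most $3$ for small $c_0$, so $P\in\mathcal P$.

**The Two-Sample Test.** A point $(x,y,z)$ is *matched* if $\beta_x=\beta_y$. Its *score* is $\alpha_xf_x(z)+\alpha_yf_y(z)$. A point of $\Omega'$ is *exceptional* if its $z$ is within $\rho h$ of a cell boundary or shares a cell with another point of $\Omega'$. Let $\psi(\Omega,\Omega')=1$ exactly when all of the following hold.

1. All points of $\Omega$ are matched, and at most $0.502m$ points of $\Omega'$ are matched.
2. The average score in $\Omega'$ is at least $\kappa-\gamma/200$.
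3. The $x$-labels in $\Omega'$ are distinct, and so are the $y$-labels.
4. At most $m/100$ points of $\Omega'$ are exceptional.
5. At most $0.8m$ points of $\Omega'$ lie in heavy cells.

Condition 1 alone gives level $0.01$. Indeed, suppose both samples have the same law. If its matching probability is at most $3/4$, the first requirement has probability at most $(3/4)^m$. Otherwise the second has probability at most $e^{-cm}$.

For good weights and tables, $\pi(P,\psi)\ge0.99$. Every point from $P$ is matched. A point from $Q$ is matched with probability $1/2$, has mean score $\kappa$, and lies in a heavy cell with probability less than $0.76$. By Hoeffding's inequality, conditions 1, 2 and 5 each fail with probability at most $e^{-c\tau}$. Condition 3 fails with probability $O(m^2/I)$. By Markov's inequality, condition 4 fails with probability at most $300(2d\rho+mh^d)<10^{-3}$.

**What the Data Reveal.** Generate $Z_1,\dots,Z_{n'}$ from a Poisson process of intensity $2nw$, listed in random order, and attach $(X_j,Y_j)$ as above. Call these data $\mathcal D$. Given the weights and tables, $n'\ge n$ with probability at least $0.99$, and on that event the first $n$ observations are i.i.d. from $P$. We run the reduction on them, and count $n'<n$ as acceptance.

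It is easier to work in a *planted model*. Draw the weights, the $Z_j$ and their attributes as before. For each table, give the $n'$ observations uniformly random distinct labels, and write their attributes into those entries. Fill the other entries with i.i.d. uniform attributes. Positions within intervals remain uniform.

On the support of the planted model, the likelihood ratio of the original model is a product of $2n'$ factors of the form $(I-j+1)/(|\mathcal A|I_j)$. Here $I_j$ counts the labels in the relevant table that carry the attribute of observation $j$. The ratio tends to $1$ in probability as $I\to\infty$. So for large $I$ the two models are within $0.01$ in total variation.

In the planted model, the observed labels are independent of the attributes, the $Z_j$ and the weights. Given $\mathcal D$, we therefore have two facts.

- The tables consist of independent *blocks*. Each observation contributes its pair of attributes, with their original law given $Z_j$. Each unseen label contributes one uniform attribute.
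- The cell weights are independent. A cell with $k$ observations is heavy with odds $3^ke^{-4nh^d}$, hence with probability above $0.89$ if $k\ge2$.

**Lemma 4.** *In the planted model, let $(\Omega,\Omega')$ be any function of $\mathcal D$ and independent randomness. Then $\Pr(\psi(\Omega,\Omega')=1)\le e^{-c\tau}$.*

*Proof.* Condition on $\mathcal D$ and the randomness, so that $\Omega'$ is fixed. We may assume that it satisfies conditions 3 and 4. By condition 3, its attributes depend on at most $2m$ blocks, and each block affects at most two points.

Call a point *intact* if its two labels belong to the same observation. Call it *remote* if it is not exceptional and at least one of its labels belongs to no observation in its own cell.

*Case 1: at least $m/100$ points are intact.* Intact points are matched, and every other point is matched with probability $1/2$. The expected number of matches is at least $0.505m$. By McDiarmid's bounded differences inequality, condition 1 holds with probability at most $e^{-cm}$.

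*Case 2: at least $m/100$ points are remote.* If $x$ has the label of observation $j$, then $\alpha_xf_x(z)$ has mean $\kappa\,\mathbb Ef(Z_j)f(z)\le\kappa/2$. If its label is unseen, the mean is $0$. The same holds for $y$. Thus every point has mean score at most $\kappa$, and by (5) every remote point has mean score at most $\kappa-\gamma$. The average score has mean at most $\kappa-\gamma/100$. By McDiarmid's inequality, condition 2 holds with probability at most $e^{-cm\gamma^2}$.

*Case 3: neither of the above.* At least $0.97m$ points are not exceptional, intact or remote. They occupy distinct cells, and each of those cells contains two different observations. The expected number of them in heavy cells exceeds $0.86m$. By Hoeffding's inequality, condition 5 holds with probability at most $e^{-cm}$. □

*Proof of Theorem 1(c).* Consider an adequate reduction with $q$ calls. Given $\psi$, its rejection probability in the planted model is at least $\frac23(0.99)^2-0.01>0.64$.

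Now give it the test $\psi_0\equiv0$, which also has level $0.01$. For large $I$, the planted values $X_j,Y_j$ are within $0.01$ in total variation of i.i.d. uniform variables independent of the $Z_j$ and $w$. For each $w$, such data come from a null distribution in $\mathcal P$. So with $\psi_0$ the rejection probability is at most $\frac13+0.01$.

Couple the two runs by using the same data and coins. They agree unless $\psi$ rejects on an input submitted in the run with $\psi_0$. Those inputs depend only on the data and coins. Lemma 4 and a union bound give $qe^{-c\tau}\ge1/4$. □

**Unlimited Calls.** For part (d), even complete knowledge of the two-sample test does not help.

*Proof of Theorem 1(d).* Let $Z$ be uniform. Treat $X$ and $Y$ as signs, by identifying each sign with one half of $[0,1]$. Use cells of side $h=1/\lceil C_1n^{2/(4s+d)}\rceil$. Inside cell $k$, place a rescaled copy $F_k$ of a fixed smooth bump, with height $c_0h^s$. For a sign vector $\xi$, let $F_\xi=\sum_k\xi_kF_k$. Then $\|F_\xi\|_{C^s}\le\frac12$ for small $c_0$, and $F^2:=F_\xi^2$ does not depend on $\xi$.

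With respect to the uniform law, define the densities
$$dP_\xi=(1+xF_\xi(z))(1+yF_\xi(z)),\qquad dP_*=1+xyF^2(z).$$
All these distributions lie in $\mathcal P$, and each $P_\xi$ is null. We have $dP_\xi/dP_*=1+F_\xi(x+y)/(1+xyF^2)$. Hence
$$\mathbb E_{P_*}\Big[\frac{dP_\xi}{dP_*}\frac{dP_{\xi'}}{dP_*}\Big]=1+v\sum_k\xi_k\xi'_k,\qquad 0\le v\le Ch^{2s+d}.$$
Averaging over independent uniform $\xi,\xi'$ gives
$$1+\chi^2\big(\mathbb E_\xi P_\xi^n\,\big\|\,P_*^n\big)\le\exp(n^2v^2h^{-d}/2)\le\exp(Cn^2h^{4s+d}).$$
For large $C_1$, the total variation distance is at most $1/4$.

Let $\Delta=\int F^2\asymp h^{2s}$. The mean of $xy$ is $\Delta$ under $P_*$ and $0$ under its factorization. Let $\psi$ reject when the average of $xy$ in $\Omega$ exceeds that in $\Omega'$ by at least $\Delta/2$. If $m\ge Cn^{8s/(4s+d)}$, then $m\Delta^2$ is large, and Hoeffding's inequality gives level $0.01$ and $\pi(P_*,\psi)\ge0.99$. This test does not depend on $\xi$. An adequate reduction would thus separate $P_*^n$ from $\mathbb E_\xi P_\xi^n$ with advantage $1/3$, a contradiction. □

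## 5 DISCUSSION

The two thresholds in Table 1 have different causes. Neighboring observations are about $r=n^{-1/d}$ apart. A simulated point has error of order $r^{\min(s,2)}$, and $m$ times its square is the logarithm of the number of calls. A signed average has error of order $r^{2s}$, which is small enough at $m\asymp n$ exactly when $d\le4s$.

Part (c) also limits generative models. A sampler within $1/4$ of $Q^m$ in total variation would, with $m$ further observations, give an adequate reduction with one call. So when $d>2\sigma$, no sampler can produce more than $O(n^{2\sigma/d})$ points uniformly over $\mathcal P$. The permutation of Section 2.1 attains this order.

The results have limits. The lower bound uses a worst-case two-sample test and distributions that are rough in $x$ and $y$. It does not rule out efficient calibration of a particular statistic, such as the kernel statistic of the KCIPT, by methods that use its structure. The constants in the upper bounds grow quickly with $d$, and we make no claim about practical performance. Finally, when $d>4s$ and calls are unlimited, we locate the largest feasible $m$ only between the orders $n^{4s/d}$ and $n^{8s/(4s+d)}$. Both are $o(n)$, so Table 1 is unaffected.

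## 6 CONCLUSION

We have determined when CI testing reduces to two-sample testing at a constant-factor cost in data, and how many calls the reduction needs. The reduction exists exactly when $d\le4s$. A single learned permutation achieves it exactly when $d\le\min(2s,4)$. Between these thresholds, the number of calls is exponential in $n^{1-\min(2s,4)/d}$, and extrapolating over random permutations is optimal up to the constant in the exponent.
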